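\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xs}{\mathbf{x}^{\ast}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Ot}{\widetilde{O}}

\title{A Near-Optimal Primal-Dual Decomposition Method for Composite Convex
Programs without Lipschitz Constraints, Lagrange Multipliers or Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
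\maketitle

\begin{abstract}
This paper studies convex programs whose objective and $m$ constraints are each
the sum of a smooth non-separable function and a non-smooth function that
separates over $N$ blocks of arbitrary dimension. Yu and Neely (2017) solve such
programs in $O(1/\epsilon)$ parallel iterations when the constraints are
Lipschitz, a Lagrange multiplier exists, and the domain and the constraint
values are bounded. This paper gives a method that needs none of these
hypotheses. Under boundedness alone it takes $\Ot(1/\epsilon)$ parallel
iterations and $\Ot(1/\sqrt{\epsilon})$ gradient evaluations. No Lipschitz
modulus of the non-smooth terms enters these bounds, and $N$, $m$ and the
multiplier, if there is one, enter only logarithmically. Without boundedness,
the same bounds hold in parallel for blocks of fixed dimension, and for
arbitrary blocks if each iteration visits them in turn. Every deterministic
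method is shown to need $\Omega(N/\epsilon)$ block updates, so the method is
optimal up to logarithmic factors. As an application, directed concurrent flow
with $N$ commodities reduces to $\Ot(N/\epsilon)$ single-commodity problems, a
bound asked for by Chen, Graur and Sidford (2025).
\end{abstract}

\noindent\textbf{Key words.} composite convex programs, non-Lipschitz
constraints, parallel methods, convergence time, resource sharing

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C30, 90C60

\section{Introduction}\label{sec:intro}

Split a vector $\x$ into blocks $\x_1,\ldots,\x_N$, each of dimension at most
$d$, and call a function separable if it is a sum of $N$ terms, one for each
block. This paper is concerned with the program
\begin{align}
\min\quad & F(\x)=f(\x)+\tilde f(\x) \label{eq:obj}\\
\text{s.t.}\quad & G_k(\x)=g_k(\x)+\tilde g_k(\x)\le 0,\quad k=1,\ldots,m,\\
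& \x\in\X=\X_1\times\cdots\times\X_N. \label{eq:set}
\end{align}
Each $\X_i$ is closed and convex; the case $N=1$ allows any closed convex $\X$.
The functions $f$ and $g_k$ are convex, possibly non-separable, and have
gradients that are Lipschitz on $\X$ with moduli $L_f$ and $L_k$. The functions
$\tilde f(\x)=\sum_i\tilde f_i(\x_i)$ and $\tilde g_k(\x)=\sum_i\tilde
g_{ki}(\x_i)$ are separable. Their terms are real valued, convex and lower
semicontinuous on $\X_i$, and need not be Lipschitz. We write $\norm{\cdot}$ for
the Euclidean norm and $[\cdot]_a^b$ for projection onto $[a,b]$.

\begin{Assumption}[Known scales]\label{as:basic}
Program \eqref{eq:obj}--\eqref{eq:set} has an optimal solution $\xs$. A point
$\x^0\in\X$ and positive numbers $R,D_1,\ldots,D_m$ are given such that, for
every $k$,
\begin{gather}
\norm{\xs-\x^0}\le R,\qquad \sum_{i=1}^N|\tilde g_{ki}(\xs_i)|\le D_k,
\label{eq:scale}\\
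\norm{\nabla g_k(\x)}\le \frac{D_k}{R}\max\Big\{1,\frac{\norm{\x-\x^0}}{R}\Big\}
\quad\text{for all }\x\in\X. \label{eq:grad}
\end{gather}
\end{Assumption}

Such numbers exist for every program that has a solution, because
\eqref{eq:grad} holds once $D_k\ge R\norm{\nabla g_k(\x^0)}+L_kR^2$. The
non-smooth terms enter only through their values at the single point $\xs$.

Given also a scale $D_F>0$ for the objective and $\epsilon\in(0,1]$, call
$\x\in\X$ an \emph{$\epsilon$-approximate solution} if
\[
F(\x)\le F(\xs)+\epsilon D_F\qquad\text{and}\qquad G_k(\x)\le\epsilon D_k
\quad\text{for all }k.
\]
Let $L>0$ be any upper bound on the ratios $L_fR^2/D_F$ and $L_kR^2/D_k$. An
\emph{iteration} solves one convex subproblem for each block. A \emph{gradient
evaluation} computes $f,g_1,\ldots,g_m$ and their gradients at one point. With
$\Ot$ hiding logarithmic factors, this paper proves the following.
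\begin{itemize}
\item If $\X$ and the constraint values are bounded at the scales $R$ and $D_k$,
then $\Ot(1/\epsilon+\sqrt{L/\epsilon})$ parallel iterations and
$\Ot(1+\sqrt{L/\epsilon})$ gradient evaluations give an $\epsilon$-approximate
solution. If a Lagrange multiplier exists, no factor $\log(1/\epsilon)$ is
hidden (Theorem~\ref{thm:bounded}).
\item With no boundedness, and with $D_F$ chosen like the $D_k$, the same $\Ot$
bounds hold when each iteration visits the blocks in turn. They also hold for
fully parallel iterations, at the price of a factor at most $d$
(Theorem~\ref{thm:unbounded}).
\item Every deterministic method needs $\Omega(N/\epsilon)$ block subproblems,
whatever convex subproblems it chooses (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Example Problems}

\subsubsection{Budget Constraints}
Consider a constraint $\sum_i h_i(\x_i)\le b$ with $b>0$ and convex $h_i\ge0$.
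Taking $g_k\equiv-b$ shows that $D_k=b$ is a valid scale, however steep the
$h_i$ are. One instance is the portfolio constraint $\norm{\x}_1\le b$ on
$\mathbb{R}^n$ used in \cite{YN}, whose Lipschitz modulus is $\sqrt n$. Another
is the relative entropy constraint $\sum_i(x_i\log(x_i/p_i)-x_i+p_i)\le b$ on
$[0,1]^n$, which is not Lipschitz. Either may be combined with a non-separable
quadratic objective and with non-separable smooth constraints.

\subsubsection{Programs with Large Blocks}
In multicommodity flow, $\X_i$ is the set of flows that route commodity $i$, and
there is a budget constraint for each edge. A block has as many coordinates as
the graph has edges, and blocks acting independently can overload an edge by a
factor $N$. Section~\ref{sec:application} treats this problem.

\subsection{The Method of Yu and Neely and Later Primal-Dual Methods}

Yu and Neely \cite{YN}, building on \cite{YNsiopt}, combine virtual queues with
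a linearized proximal step. Their main theorem (Theorem 2 of \cite{YN}) assumes
that $\mathbf{G}=(G_1,\ldots,G_m)$ is Lipschitz with modulus $\beta$, that a
Lagrange multiplier $\boldsymbol\lambda^\ast$ exists, that
$\norm{\mathbf{G}}\le C$ on $\X$, and that $\X$ has diameter at most $R$. After
$t$ iterations, each with one gradient evaluation, the objective error and the
constraint violations are of order
\begin{equation}\label{eq:YN}
\frac{\alpha R^2}{t}\quad\text{and}\quad
\frac{\norm{\boldsymbol\lambda^\ast}+R\sqrt{\alpha}+C}{t},
\qquad\text{where }\alpha\ge\frac{\beta^2+L_f}{2}
+\norm{\boldsymbol\lambda^\ast}\,\norm{(L_1,\ldots,L_m)}.
\end{equation}

Other $O(1/\epsilon)$ methods, some of which allow unbounded domains, appear in
\cite{Xu,HA,BDL}. For smooth constraints, Zhang and Lan \cite{ZL} need only
$O(1/\sqrt\epsilon)$ gradient evaluations and $O(1/\epsilon)$ matrix-vector
products. These bounds grow polynomially with the multiplier and with the slopes
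of the constraints. Deng, Lan and Lin \cite{DLL} replace the multiplier by a
factor at most $\log(1/\epsilon)$. Their subproblems, however, couple all
blocks, and non-smooth constraints cost them order $1/\epsilon^2$ evaluations.
Splitting methods such as \cite{WWL,XX} give each block its own share of each
constraint, as we do. They are analyzed through Euclidean distances to a
primal-dual solution, which can grow polynomially with $N$ or $m$ while the
scales $D_k$ stay fixed.

\subsection{Multiplicative Weights Methods and Their Variations}

For purely separable programs with nonnegative terms, multiplicative weights
methods \cite{GK,Radzik,MRV} avoid Lipschitz moduli, but their convergence time
grows like $1/\epsilon^2$. Sherman's area convexity \cite{Sherman} gives
$\Ot(1/\epsilon)$ for linear constraints of bounded range on a box; see also
\cite{BSW}. The closest result for large blocks is due to Chen, Graur and
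Sidford \cite{CGS}. For compact blocks and no non-separable terms, they use
$m^{o(1)}\,\Ot(N/\epsilon)$ block minimizations, performed in sequence, and they
ask whether $\Ot(N/\epsilon)$ suffice for multicommodity flow.

For bilinear games between a Euclidean ball and a simplex,
$\Ot(\epsilon^{-2/3})$ matrix-vector products are now known to suffice
\cite{KOS}. Theorem~\ref{thm:lower} excludes a similar gain at the scales of
Assumption~\ref{as:basic}.

\subsection{New Algorithm}

Translate and rescale $\x$, divide $F$ by $D_F$, and divide each $G_k$ by $D_k$.
The algorithm and all lemmas are stated in these units, so that
\[
\x^0=\zero,\qquad R=D_F=D_1=\cdots=D_m=1,
\]
and all gradients are $L$-Lipschitz. Define
\[
\ell=2+3\lceil\log_2N\rceil,\qquad H=64\ell,\qquad B=\lceil\log_2(4m)\rceil .
\]
For $w>0$, let $\phi_w$ be the Huber function given by $\phi_w(0)=0$ and
$\phi_w'(s)=[s/w]_{-2}^{2}$.

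The algorithm has a \emph{parallel} mode and an \emph{incremental} mode. It
monitors a list of separable functions $\sum_ih_{ri}(\x_i)$, called \emph{rows}:
\begin{itemize}
\item The \emph{constraint rows} $k=1,\ldots,m$ have $h_{ki}=\tilde g_{ki}$.
\item The \emph{radius row} $0$ has $h_{0i}(\x_i)=\norm{\x_i}^2$. It is left out
if $\X$ lies in the unit ball.
\item In incremental mode only, the \emph{guard rows} $m+k$ have
$h_{m+k,i}=\tilde g_{ki}$.
\end{itemize}
By \eqref{eq:scale}, every row satisfies $\sum_i|h_{ri}(\xs_i)|\le1$.

Row $r$ has a penalty $P_r$, with initial value $P_0^0=1$ for the radius row and
$P_r^0=1/(2m)$ otherwise. For each block it has an \emph{allocation}
$(v_{ri},w_{ri})$, initially $(0,1/N)$. We put $W_r=\sum_iw_{ri}$. Constraint
row $k$ also has a virtual queue $Q_k$, initially $0$. To \emph{reset} a row is
to double its penalty and return its allocations and queue to their initial
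values. Algorithm~\ref{alg:stage} describes one \emph{stage} of the method, and
Section~\ref{sec:convergence} explains how stages are combined.

\begin{algorithm}[ht]
\caption{One Stage of the New Algorithm}\label{alg:stage}
Let $\sigma\ge0$ be given. Initialize all rows, and set
$\x(0)=\xb=\z_0=\zero$ and $Z=0$. The iterations $t=1,2,\ldots$ are grouped into
phases $j=1,2,\ldots$. Phase $j$ has $T_j=\lceil j/L\rceil$ iterations, each of
weight $a_t=j/(LT_j)\le1$. It begins with a gradient evaluation at
\[
\y_j=\tfrac{j-1}{j+1}\,\xb+\tfrac{2}{j+1}\,\z_{j-1}.
\]
For $t$ in phase $j$, let $f^t$ and $g_k^t$ be the linearizations of $f$ and
$g_k$ at $\y_j$. Iteration $t$ has five steps.
\begin{enumerate}
\item For $k=1,\ldots,m$, set
\[
p_k=g_k^t(\x(t-1))+\sum_iv_{ki},\qquad
\lambda_k=\Big[\frac{Q_k+a_tp_k}{2H}\Big]_0^1,\qquad \pi_k=a_tP_k\lambda_k .
\]
Set $\pi_r=0$ for the other rows, and
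$\mathbf{c}=\sigma a_t\nabla f(\y_j)+\sum_k\pi_k\nabla g_k(\y_j)$.
\item For each block $i$, let $\x_i(t)$ and $(u_{ri}(t))_r$ minimize
\begin{equation}\label{eq:block}
\begin{split}
&\sigma a_t\tilde f_i(\x_i)+\mathbf{c}_i\tran\x_i
+\sum_r\big[\pi_ru_r+P_r\phi_{w_{ri}}(u_r-v_{ri})\big]\\
&\qquad+\norm{\x_i-\x_i(t-1)}^2+\tfrac{1}{2T_j}\norm{\x_i-\z_{j-1,i}}^2
\end{split}
\end{equation}
subject to $\x_i\in\X_i$ and $\max\{h_{ri}(\x_i),-1\}\le u_r\le1$ for all $r$.
Update each allocation $(v,w)=(v_{ri},w_{ri})$ with $u=u_{ri}(t)$ by
\begin{equation}\label{eq:pair}
(v,w)\leftarrow(u,w)\ \text{ if }|u|\le w,\qquad
(v,w)\leftarrow(0,2|u|)\ \text{ if }|u|>w.
\end{equation}
In parallel mode, all blocks are processed at once. In incremental mode, they
are processed in turn, and after each block every guard row with $W_r>H$ is
reset.
\item Put $\Gamma_k(t)=g_k^t(\x(t))+\sum_iu_{ki}(t)$ and
$Q_k\leftarrow\max\{Q_k+a_t\Gamma_k(t),0\}$. Reset each constraint row with
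$W_k>H$ or $Q_k>2H$. Reset the radius row if $W_0>H$.
\item Put $\tau=\sum_{t'\le t}a_{t'}$ and
$\xb=\tau^{-1}\sum_{t'\le t}a_{t'}\x(t')$. If phase $j$ is now complete, let
$\z_j$ be the mean of its iterates and add $\norm{\z_j-\z_{j-1}}^2$ to $Z$.
\item Put $\Pi=\sum_r(P_r-P_r^0)$. If $\Pi\ge1$ or $Z>H$, the stage
\emph{overflows} and ends.
\end{enumerate}
\end{enumerate-placeholder}
\end{algorithm}

The Huber terms restrain changes in the values of the non-smooth functions
directly, and this is why no Lipschitz modulus is needed. The analysis shows
that, by the time a row is reset, it has gained more in the drift inequality
than it can lose afterwards with a doubled penalty.

Several ingredients are borrowed. A queue corrected by a predicted constraint
value is used in \cite{YN,YNsiopt}, and we analyze it as an optimistic gradient
step \cite{RS}. Raising the penalties of individual constraints goes back to
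Powell \cite{Powell}. Weighting a primal regularizer by dual quantities is the
idea behind \cite{Sherman}. The phases follow Nesterov's acceleration and
gradient sliding \cite{Nesterov,Lan,ZL}. Blocks are visited in turn to limit
overload in \cite{Radzik,MRV,CGS}.

The next lemma shows that the auxiliary variables can be eliminated. In
particular, a scalar block solves a one-dimensional convex program, as in
\cite{YN}.

\begin{Lem}\label{lm:block}
Problem \eqref{eq:block} has a minimizer whenever it is feasible, and
\eqref{eq:scale} makes it feasible. For a fixed feasible $\x_i$, the optimal
$u_r$ is the projection of $v_{ri}-w_{ri}\pi_r/P_r$ onto
$[\max\{h_{ri}(\x_i),-1\},1]$.
\end{Lem}
\begin{proof}
The feasible set is closed, and the objective is lower semicontinuous and
coercive on it. Under \eqref{eq:scale}, the point $\xs_i$ with
$u_r=h_{ri}(\xs_i)$ is feasible. Since $0\le\pi_r/P_r\le1$, the derivative in
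$u_r$ vanishes exactly at $v_{ri}-w_{ri}\pi_r/P_r$.
\end{proof}

As in \cite{YN}, subproblems are solved exactly. Compared with \cite{YN}, the
method needs $R$ and the $D_k$ as input in place of $\beta$, and it stores two
numbers for each row and block. The numerical constants have not been tuned.

\section{Preliminaries and Basic Analysis}

This section concerns a single stage, in either mode. Sums and maxima over $t$
range over the iterations completed so far, the last of which may have caused an
overflow.

\subsection{Preliminaries}

\begin{Lem}[Descent lemma, Proposition A.24 in \cite{Bertsekas}]\label{lm:descent}
If $\nabla g$ is $L$-Lipschitz on a convex set, then
$g(\x)\le g(\y)+\nabla g(\y)\tran(\x-\y)+\frac L2\norm{\x-\y}^2$ on that set.
\end{Lem}

\begin{Lem}[Helly's theorem, Theorem 21.6 in \cite{Rockafellar}]\label{lm:helly}
Finitely many convex subsets of a space of dimension at most $d$ have a common
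point if every $d+1$ or fewer of them do.
\end{Lem}

\subsection{Properties of the Allocations and the Virtual Queues}

\begin{Lem}\label{lm:pair}
Start from $(v,w)=(0,1/N)$ and apply \eqref{eq:pair} to a finite sequence of
inputs $u\in[-1,1]$. For each update, put $\delta=\phi_w'(u-v)$ and
$e=\delta(u-v)\ge0$, using the values of $v$ and $w$ before the update. Let
$w_{\rm end}$ be the final value of $w$.
\begin{enumerate}
\item $w$ never decreases, $|v|\le w\le2$, and $|u|\le w_{\rm end}$ for every
input $u$.
\item $\sum\delta u\ge\frac14(w_{\rm end}-1/N)+\frac12\sum e$.
\item $|\sum\delta|\le\ell-1$.
\item At each update, $s(u-v)\le\frac12e+\frac12s^2w$ for all $s\in[-1,1]$.
\end{enumerate}
\end{Lem}
\begin{proof}
Part 1 is immediate from \eqref{eq:pair}.

For part 2, let $E=v^2/(2w)+w/4$, and let $E^+$ be its value after an update.
Since $\delta u-e/2=\delta(u+v)/2$, it suffices to show
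$\delta(u+v)/2\ge E^+-E$ and to sum. If $|u|\le w$, then $\delta=(u-v)/w$ and
both sides equal $(u^2-v^2)/(2w)$. Otherwise assume $u>w$, by symmetry, so that
$E^+=u/2$. If $u-v\le2w$, the left side is
$(u^2-v^2)/(2w)\ge u/2-v^2/(2w)\ge E^+-E$. If $u-v>2w$, the left side is $u+v$,
and
\[
u+v-(E^+-E)=\frac u2+v+\frac{v^2}{2w}+\frac w4\ge\frac{(w+v)^2}{2w}\ge0 .
\]

For part 3, the quantity $\sum\delta-v/w$ starts at $0$. An update with
$|u|\le w$ leaves it unchanged. Any other update changes it by
$\delta+v/w\in[-3,3]$, requires $w<1$, and at least doubles $w$. There are at
most $\lceil\log_2N\rceil$ such updates, so
$|\sum\delta|\le1+3\lceil\log_2N\rceil$.

For part 4, either $e=(u-v)^2/w$ and Young's inequality applies, or $e=2|u-v|$.
\end{proof}

The resets of a row divide its history into \emph{epochs}. Let $\Bad_k$ be the
set of iterations at which constraint row $k$ is reset.

\begin{Lem}\label{lm:invariants}
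Suppose that \eqref{eq:grad} holds.
\begin{enumerate}
\item If no overflow has occurred, then $\sum_i\max_t\norm{\x_i(t)}^2\le H$,
$Z\le H$, and every row has been reset at most $B-1$ times.
\item At the start of every iteration, $\sum_{k=1}^mP_k\le2$, and each
constraint row has $W_k\le H$, $0\le Q_k\le2H$ and
$\norm{\nabla g_k(\y_j)}^2\le H$.
\item For each constraint row, $|\Bad_k|\le B$ and
\[
\sum_{t\notin\Bad_k}a_t\Gamma_k(t)\le2BH,\qquad
\sum_i\max_{t\notin\Bad_k}|u_{ki}(t)|\le BH .
\]
\end{enumerate}
\end{Lem}
\begin{proof}
1. Without overflow, $Z\le H$ and $\Pi<1$. The radius row has then never been
reset, so $\norm{\x_i(t)}^2\le u_{0i}(t)\le w_{0i}$ and $W_0\le H$. If that row
is left out, the product set $\X$ lies in the unit ball and the first sum is at
most $1$. Any other row that has been reset $q$ times satisfies
$(2^q-1)/(2m)<1$, so $q\le\log_2(2m)\le B-1$.

2. No overflow has occurred when an iteration starts, so
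$\sum_kP_k\le\frac12+\Pi\le2$. Step 3 enforces the bounds on $W_k$ and $Q_k$.
The point $\y_j$ is a convex combination of $\zero$ and earlier iterates. Hence
$\norm{\y_j}^2\le H$, and \eqref{eq:grad} bounds the gradient.

3. By part 1, applied before the last iteration, at most $B$ epochs of row $k$
contain an iteration. Only the last iteration of an epoch can belong to
$\Bad_k$. In each epoch, consider the state after its last iteration outside
$\Bad_k$, if it has one. There $Q_k\le2H$ and $W_k\le H$. The queue is at least
the sum of $a_t\Gamma_k(t)$ over the epoch up to that point, and $w_{ki}$ is at
least each corresponding $|u_{ki}(t)|$. Now sum over the epochs.
\end{proof}

We write $\delta_{ri}(t)$ and $e_{ri}(t)$ for the quantities of
Lemma~\ref{lm:pair} at the update of $(v_{ri},w_{ri})$ in iteration $t$.

\begin{Lem}\label{lm:drift}
Suppose that \eqref{eq:grad} holds. Fix an iteration $t$ and a constraint row
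$k$. Let $\mu$ and $\mu^+$ be the values of $\min\{Q_k/(2H),1\}$ just before and
just after the queue update, before any reset. Then
\[
a_t\lambda_k\Gamma_k(t)\ge H\big[(\mu^+)^2-\mu^2\big]
-\tfrac12\sum_ie_{ki}(t)-\tfrac12\norm{\x(t)-\x(t-1)}^2 .
\]
\end{Lem}
\begin{proof}
Drop the indices $k$ and $t$, and put $s=\mu^+-\lambda\in[-1,1]$. We have
$\mu^+=[\mu+a\Gamma/(2H)]_0^1$ and $\lambda=[\mu+ap/(2H)]_0^1$. The optimality
conditions of these projections, tested at $0$ and at $\mu^+$ respectively, give
\[
a\Gamma\mu^+\ge2H(\mu^+-\mu)\mu^+,\qquad aps\le2H(\lambda-\mu)s .
\]
Therefore
\[
a\lambda\Gamma=a\Gamma\mu^+-aps-as(\Gamma-p)
\ge H\big[(\mu^+)^2-\mu^2+s^2+(\lambda-\mu)^2\big]-as(\Gamma-p).
\]
Here $\Gamma-p=\nabla g_k(\y_j)\tran(\x(t)-\x(t-1))+\sum_i(u_{ki}(t)-v_{ki})$,
with the allocations taken at the start of the iteration. Since $a\le1$, Young's
inequality and part 4 of Lemma~\ref{lm:pair} give
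\[
as(\Gamma-p)\le\tfrac12s^2\norm{\nabla g_k(\y_j)}^2
+\tfrac12\norm{\x(t)-\x(t-1)}^2+\tfrac12\sum_ie_{ki}(t)+\tfrac12s^2W_k .
\]
By part 2 of Lemma~\ref{lm:invariants}, the terms in $s^2$ total at most $Hs^2$.
\end{proof}

\subsection{Properties of the Running Average}

\begin{Lem}\label{lm:average}
Consider a stage that has reached total weight $\tau$.
\begin{enumerate}
\item It has used $J\le1+\sqrt{2L\tau}$ gradient evaluations and at most
$2\tau+J$ iterations.
\item If all its iterates have norm at most $\sqrt H$, then for each
$g\in\{f,g_1,\ldots,g_m\}$,
\[
\tau g(\xb)\le\sum_ta_tg^t(\x(t))+Z+4H .
\]
\end{enumerate}
\end{Lem}
\begin{proof}
1. The first $j$ phases have total weight $\tau_j=j(j+1)/(2L)$, and
$\tau_{J-1}\le\tau$ gives the bound on $J$. A phase either consists of one
iteration or has $a_t\ge1/2$.

2. Suppose that the last iteration $t$ lies in phase $j$. Let $\xb_{j-1}$ be the
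running average at the start of this phase, and let $\z'$ be the mean of the
iterates of this phase so far. Put $\theta=2/(j+1)$ and
$\theta'=1-\tau_{j-1}/\tau\le\theta$. Then
$\xb=(1-\theta')\xb_{j-1}+\theta'\z'$, so
\[
\xb-\y_j=\theta'(\z'-\z_{j-1})-(\theta-\theta')(\z_{j-1}-\xb_{j-1}).
\]
The function $g^t$ is affine, $g^t\le g$, and $L\tau/2\le\theta^{-2}$. Thus
Lemma~\ref{lm:descent} gives
\[
\tau g(\xb)\le\tau_{j-1}g(\xb_{j-1})
+\sum_{t'\text{ in phase }j}a_{t'}g^{t'}(\x(t'))+\theta^{-2}\norm{\xb-\y_j}^2 .
\]
If the phase is complete, then $\theta'=\theta$ and the last term equals
$\norm{\z_j-\z_{j-1}}^2$. In any case it is at most $4H$. Add to this the same
inequality at the end of each earlier phase.
\end{proof}

\subsection{A Cumulative Drift-Plus-Penalty Bound}

\begin{Lem}\label{lm:dpp}
Suppose that \eqref{eq:grad} holds, and let $\xs$ be any feasible point that
satisfies \eqref{eq:scale}. Then
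\[
\sigma\sum_ta_t\big[f^t(\x(t))+\tilde f(\x(t))-F(\xs)\big]
\le3\ell-14\ell\,\Pi-\tfrac12Z .
\]
The right side is always at most $3\ell$, and it is at most $-11\ell$ after an
overflow. In particular, a stage with $\sigma=0$ never overflows.
\end{Lem}
\begin{proof}
Put $u_{ri}^\ast=h_{ri}(\xs_i)$. Test the optimality condition of
\eqref{eq:block} at $(\xs_i,(u^\ast_{ri})_r)$ and sum over $i$. Since
$f^t(\xs)+\tilde f(\xs)\le F(\xs)$, $g_k^t(\xs)+\sum_iu_{ki}^\ast\le0$ and
$\pi_k\ge0$, we obtain
\begin{equation}\label{eq:vi}
\begin{split}
&\sigma a_t\big[F(\xs)-f^t(\x(t))-\tilde f(\x(t))\big]\\
&\quad\ge\sum_{k=1}^mP_ka_t\lambda_k\Gamma_k(t)
+\sum_{r,i}P_r\delta_{ri}(t)\big(u_{ri}(t)-u_{ri}^\ast\big)\\
&\qquad+2\big(\x(t)-\x(t-1)\big)\tran\big(\x(t)-\xs\big)
+\tfrac1{T_j}\big(\x(t)-\z_{j-1}\big)\tran\big(\x(t)-\xs\big).
\end{split}
\end{equation}
In the double sum, $P_r$ is the penalty in force when block $i$ is processed. We
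sum \eqref{eq:vi} over $t$ and bound the terms in three groups.

\emph{Row terms.} Consider one epoch of row $r$. Let $P$ be its penalty and $W$
its last value of $W_r$. Parts 2 and 3 of Lemma~\ref{lm:pair}, with
$\sum_i|u_{ri}^\ast|\le1$, show that over this epoch
\[
\sum\delta_{ri}(u_{ri}-u_{ri}^\ast)\ge\tfrac14W-\ell+\tfrac12\sum e_{ri}.
\]
For a constraint row, add the inequalities of Lemma~\ref{lm:drift} over the
epoch. They telescope from $\mu=0$ to a last value $\mu_{\rm end}$, and the
terms $e_{ki}$ cancel. For other rows put $\mu_{\rm end}=0$. Set aside the terms
$-\frac12P_k\norm{\x(t)-\x(t-1)}^2$. The epoch then contributes at least
\[
P\big(H\mu_{\rm end}^2+\tfrac14W-\ell\big).
\]
If the epoch ended in a reset, then $W>H$ or $\mu_{\rm end}=1$, and this is at
least $P(H/4-\ell)=15\ell P$. The penalties of these epochs sum to $P_r-P_r^0$,
where $P_r$ is the current penalty. The current epoch contributes at least
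$-\ell P_r$. Since $\sum_rP_r^0\le2$, all rows together contribute at least
\[
\sum_r\big[15\ell(P_r-P_r^0)-\ell P_r\big]\ge14\ell\,\Pi-2\ell .
\]

\emph{The first proximal term.} It equals
$\norm{\x(t)-\x(t-1)}^2+\norm{\x(t)-\xs}^2-\norm{\x(t-1)-\xs}^2$. Because
$\sum_{k=1}^mP_k\le2$, the first square covers the terms set aside. The
remainder telescopes to at least $-\norm{\xs}^2\ge-1$.

\emph{The second proximal term.} By the same identity and Jensen's inequality, a
complete phase $j$ contributes at least
\[
\tfrac12\big[\norm{\z_j-\z_{j-1}}^2+\norm{\z_j-\xs}^2-\norm{\z_{j-1}-\xs}^2\big].
\]
An incomplete phase contributes at least $-\frac12\norm{\z_{j-1}-\xs}^2$. The
total is at least $(Z-1)/2$.

Adding the three bounds and using $3/2\le\ell$ proves the inequality. After an
overflow, either $\Pi\ge1$ or $Z/2>32\ell$.
\end{proof}

\section{Convergence Time Analysis of Algorithm~\ref{alg:stage}}
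\label{sec:convergence}

This section combines stages in two ways. For bounded programs, $\sigma$ is
halved after each overflow. For general programs, $\sigma=0$ and the objective
is treated as one more constraint.

\subsection{Bounded Convex Programs}

\begin{Assumption}\label{as:bounded}
For all $\x\in\X$ and all $k$, $\norm{\x-\x^0}\le R$ and $G_k(\x)\le D_k$.
\end{Assumption}

In this subsection $D_F>0$ is arbitrary. Define
\[
\Delta=\frac{F(\xs)-\min_{\X}F}{D_F},\qquad
\Lambda=\frac{\sum_k\lambda_k^\ast D_k}{D_F}.
\]
Here $\boldsymbol\lambda^\ast\ge\zero$ is any Lagrange multiplier, meaning that
$F+\sum_k\lambda_k^\ast G_k\ge F(\xs)$ on $\X$. We put $\Lambda=\infty$ if there
is none. The number $\Delta$ is finite because $\X$ is compact. The algorithm
uses neither $\Delta$ nor $\Lambda$.

\begin{Thm}\label{thm:bounded}
Let Assumptions~\ref{as:basic} and~\ref{as:bounded} hold. Run stages
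$s=1,2,\ldots$ in parallel mode with $\sigma=2^{-s}/64$, starting a new stage
after each overflow. After any iteration, let $S$ be the index of its stage,
$\tau$ the total weight of all stages, and $\xb$ the weighted average of all
their iterates. Then:
\begin{enumerate}
\item $F(\xb)\le F(\xs)+12HD_F/\tau$.
\item $G_k(\xb)\le3H(B+2)SD_k/\tau$ for all $k$.
\item Stop as soon as $\tau\ge3H(B+2)S/\epsilon$. Then $\xb$ is an
$\epsilon$-approximate solution, and
\[
S=O\big(\log(2+B\min\{\Lambda,\Delta/\epsilon\})\big).
\]
With $K=\log(2N)\log(2m)$, the run takes
$O\big(S(K/\epsilon+\sqrt{KL/\epsilon})\big)$ iterations and
$O\big(S(1+\sqrt{KL/\epsilon})\big)$ gradient evaluations. The implied constants
are absolute.
\end{enumerate}
\end{Thm}
\begin{proof}
Use normalized units. Let $\tau^{(s)}$ and $\xb^{(s)}$ be the weight and the
average of stage $s$. All iterates lie in the unit ball, so $Z\le H+4\le2H$ even
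after an overflow. The error $Z+4H$ in Lemma~\ref{lm:average} is therefore at
most $6H$.

1. In stage $s$ we have $\ell/\sigma=2^sH$. Apply Lemma~\ref{lm:average} to $f$,
Jensen's inequality to $\tilde f$, and Lemma~\ref{lm:dpp}. If the stage has
overflowed, then
\begin{equation}\label{eq:surplus}
\tau^{(s)}\big[F(\xb^{(s)})-F(\xs)\big]\le(6-11\cdot2^s)H\le-8\cdot2^sH .
\end{equation}
For $s=S$, the left side is in any case at most
$(6+3\cdot2^S)H\le6\cdot2^SH$. By convexity,
\[
\tau\big[F(\xb)-F(\xs)\big]\le\big[6\cdot2^S-8(2^S-2)\big]H\le12H .
\]

2. The quantity $g_k^t(\x(t))+\tilde g_k(\x(t))$ is at most $\Gamma_k(t)$. It is
also at most $G_k(\x(t))\le1$. Use the first bound for $t\notin\Bad_k$ and the
second for $t\in\Bad_k$. Lemmas~\ref{lm:invariants} and~\ref{lm:average} give
\begin{equation}\label{eq:violation}
\tau^{(s)}G_k(\xb^{(s)})\le2BH+B+6H\le3H(B+2).
\end{equation}
Sum over the stages and use convexity.

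3. Suppose that stage $s$ overflows and the run does not stop. Then
$\tau^{(s)}<3H(B+2)s/\epsilon$, while \eqref{eq:surplus} gives
$8\cdot2^sH\le\tau^{(s)}\Delta$. Hence $2^s/s\le(B+2)\Delta/\epsilon$. If a
multiplier exists, then
$F(\xs)-F(\xb^{(s)})\le\sum_k\lambda_k^\ast G_k(\xb^{(s)})$, and
\eqref{eq:surplus} and \eqref{eq:violation} give $2^s\le(B+2)\Lambda$. This
bounds the number of stages. The weight of a stage grows without bound unless
the stage overflows, so the run stops.

Since $B\ge2$, parts 1 and 2 show that the output is $\epsilon$-approximate. At
that time $\tau\le3H(B+2)S/\epsilon+1=O(SK/\epsilon)$. By
Lemma~\ref{lm:average} and the Cauchy--Schwarz inequality, there are at most
$S+\sqrt{2LS\tau}$ gradient evaluations. The number of iterations exceeds this
by at most $2\tau$.
\end{proof}

The next corollary states the result in the setting of \cite{YN}.

\begin{Cor}\label{cor:YN}
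Suppose that the program is feasible, that $\X$ has diameter at most $R$, and
that $|G_k|\le C$ on $\X$ for all $k$. Let $D_k=2C+L_kR^2$, and take any
positive $D_F\ge L_fR^2$. Then an $\epsilon$-approximate solution is found in
$O(SK/\epsilon)$ parallel iterations and $O(S\sqrt{K/\epsilon})$ gradient
evaluations. If the $G_k$ are $\beta$-Lipschitz, then $2C$ may be replaced by
$\min\{2C,\beta R\}$.
\end{Cor}
\begin{proof}
Move affine terms between $g_k$ and $\tilde g_k$ so that
$\nabla g_k(\x^0)=\zero$ and $\tilde g_{ki}(\x_i^0)=0$. Then \eqref{eq:grad}
holds, and $g_k$ varies by at most $L_kR^2/2$ on $\X$. Let $\x'$ agree with
$\xs$ on the blocks where $\tilde g_{ki}(\xs_i)>0$ and with $\x^0$ elsewhere.
Let $\x''$ make the opposite choices. Then
\[
\sum_i|\tilde g_{ki}(\xs_i)|=\tilde g_k(\x')-\tilde g_k(\x'')
\le G_k(\x')-G_k(\x'')+\tfrac12L_kR^2\le D_k .
\]
Also $G_k(\x)\le G_k(\x)-G_k(\xs)\le D_k$ on $\X$. Apply
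Theorem~\ref{thm:bounded} with $L=1$.
\end{proof}

Under the hypotheses of \cite{YN}, the factor $S$ is bounded independently of
$\epsilon$, so the convergence time is $O(1/\epsilon)$. Compared with
\eqref{eq:YN}, the modulus $\beta$ is no longer needed, the multiplier appears
only inside a logarithm, and $O(1/\sqrt\epsilon)$ gradient evaluations suffice.
The price is the logarithmic factor $SK$. Moreover, $D_F$ is free in
Theorem~\ref{thm:bounded}. Replacing it by $\epsilon D_F$ multiplies $L$,
$\Lambda$ and $\Delta$ by at most $1/\epsilon$. Thus $\Ot(1/\epsilon)$
iterations even give $F(\xb)\le F(\xs)+\epsilon^2D_F$, with the same bound on
the violations.

\subsection{Possibly Unbounded Convex Programs}

Without Assumption~\ref{as:bounded}, the iterates in $\Bad_k$ can violate
constraint $k$ by an amount of order $N$. They cannot simply be discarded,
because the sets $\Bad_1,\ldots,\Bad_m$ may cover all iterations. In incremental
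mode, the guard rows prevent such violations. In parallel mode, we find one
point that, for every $k$, is blockwise an average avoiding $\Bad_k$. A similar
intersection of convex hulls is used for fault-tolerant consensus in \cite{VG}.

Put $\kappa=d$ in parallel mode and $\kappa=0$ in incremental mode, and let
\[
A=2(\kappa+1)H(B+2)^2 .
\]
The next lemma does not assume that the program is feasible.

\begin{Lem}\label{lm:output}
Suppose that \eqref{eq:grad} holds and that $g_k(\zero)\le2$ for all $k$. If a
stage reaches weight $\tau\ge A$ without overflow, then its iterates determine a
point $\xh\in\X$ with $G_k(\xh)\le A/\tau$ for all $k$.
\end{Lem}
\begin{proof}
By Lemma~\ref{lm:invariants}, $Z\le H$ and all iterates have norm at most
$\sqrt H$. Thus \eqref{eq:grad} gives
$g_k^t(\x(t))\le g_k(\x(t))\le2+H\le2H$. Use this for $t\in\Bad_k$ in
Lemma~\ref{lm:average}. With part 3 of Lemma~\ref{lm:invariants}, we get
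\begin{equation}\label{eq:good}
\tau g_k(\xb)+\sum_{t\notin\Bad_k}a_t\sum_iu_{ki}(t)
\le\sum_{t\notin\Bad_k}a_t\Gamma_k(t)+2BH+5H\le(4B+5)H .
\end{equation}

\emph{Incremental mode.} Take $\xh=\xb$. One block raises $W_{m+k}$ by at most
$2$, so $W_{m+k}\le H+2$ throughout each of the at most $B$ epochs of guard row
$m+k$. Each value $\tilde g_{ki}(\x_i(t))$ is at most the last value of
$w_{m+k,i}$ in the epoch containing that update. Hence
$\tilde g_k(\x(t))\le B(H+2)\le2BH$ for all $t$. Use this for $t\in\Bad_k$, and
use $\tilde g_k(\x(t))\le\sum_iu_{ki}(t)$ for the other $t$. Jensen's inequality
and \eqref{eq:good} give $\tau G_k(\xb)\le(2B^2+4B+5)H\le A$.

\emph{Parallel mode.} Put $M=2(d+1)B$. Let $\Omega_k$ be the set of nonnegative
weights $(\omega_t)$ with
\[
\omega_t=0\ \text{ for }t\in\Bad_k,\qquad\sum_t\omega_t=\tau,\qquad
\sum_t|\omega_t-a_t|\le M .
\]
Any $d+1$ or fewer of these sets intersect. Indeed, the union of the
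corresponding $\Bad_k$ has weight at most $(d+1)B<\tau$, and this weight can be
moved to one iteration outside the union. By Lemma~\ref{lm:helly}, for each $i$
the convex sets
\[
\mathcal{C}_{ki}=\Big\{\tau^{-1}\sum_t\omega_t\x_i(t):\omega\in\Omega_k\Big\}
\subseteq\X_i,\qquad k=1,\ldots,m,
\]
have a common point $\xh_i$. Fix $k$, and represent $\xh_i$ by weights in
$\Omega_k$. By convexity,
\[
\tau\tilde g_{ki}(\xh_i)\le\sum_{t\notin\Bad_k}\omega_tu_{ki}(t)
\le\sum_{t\notin\Bad_k}a_tu_{ki}(t)+M\max_{t\notin\Bad_k}|u_{ki}(t)| .
\]
The last terms sum over $i$ to at most $MBH$.

Let $\rho_i=\max_t\norm{\x_i(t)}$, so that $\sum_i\rho_i^2\le H$. We have
$\norm{\xh_i}\le\rho_i$ and $\tau\norm{\xh_i-\xb_i}\le M\rho_i$. Therefore
\[
\tau\big[g_k(\xh)-g_k(\xb)\big]
\le\norm{\nabla g_k(\xh)}\cdot\tau\norm{\xh-\xb}\le MH .
\]
With \eqref{eq:good}, this gives $\tau G_k(\xh)\le(4B+5)H+M(B+1)H\le A$.
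\end{proof}

In parallel mode, each block finds $\xh_i$ once per stage, by a linear program
in its own stored iterates and the sets $\Bad_k$. For a scalar block, this
amounts to intersecting $m$ intervals.

\begin{Thm}\label{thm:unbounded}
Let Assumption~\ref{as:basic} hold, and let \eqref{eq:scale} and \eqref{eq:grad}
also hold with $(f,\tilde f,D_F)$ in place of $(g_k,\tilde g_k,D_k)$. Put
$K'=(\kappa+1)\log(2N)\log^2(2m)$. In either mode, an $\epsilon$-approximate
solution is found with
\[
O\Big(\Big(\frac{K'}{\epsilon}+\sqrt{\frac{K'L}{\epsilon}}\Big)
\log\frac2\epsilon\Big)\ \text{iterations}
\]
and $O\big((1+\sqrt{K'L/\epsilon})\log(2/\epsilon)\big)$ gradient evaluations.
The implied constants are absolute.
\end{Thm}
\begin{proof}
In normalized units, $F(\xs)$ lies in $I=[f(\zero)-2,f(\zero)+2]$. To test a
level $\eta\in I$, append the constraint $(f-\eta)+\tilde f\le0$ and replace $m$
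by $m+1$. Run a stage with $\sigma=0$ until it overflows or reaches weight
$2A/\epsilon$. Its subproblems are solvable by Lemma~\ref{lm:block}.

If $\eta\ge F(\xs)$, then $\xs$ is feasible for the enlarged program, and
Lemma~\ref{lm:dpp} excludes an overflow. So an overflow proves $\eta<F(\xs)$.

Suppose that there is no overflow. We have $f(\zero)-\eta\le2$ and
$g_k(\zero)\le g_k(\xs)+1\le1-\tilde g_k(\xs)\le2$. Lemma~\ref{lm:output} then
gives a point with $F(\xh)\le\eta+\epsilon/2$ and $G_k(\xh)\le\epsilon/2$ for
all $k$.

Test the upper end of $I$, and then bisect. The lower end always stays at most
$F(\xs)$, and the upper end always has such a point. After
$\lceil\log_2(8/\epsilon)\rceil$ halvings the interval has length at most
$\epsilon/2$, and the point for its upper end is $\epsilon$-approximate. Each
stage has weight $O(K'/\epsilon)$, so part 1 of Lemma~\ref{lm:average} gives the
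counts.
\end{proof}

\subsection{A Matching Lower Bound}

A \emph{block method} is given the functions of the program, the point $\x^0$ and
the scales. It learns about the sets $\X_i$ only through \emph{block updates}.
In a block update, it names a block $i$ and any real-valued convex function
$\psi$, and it receives a minimizer of $\psi$ over $\X_i$. All other computation
is free. On the instances below, Algorithm~\ref{alg:stage} and the method of
\cite{YN} are block methods. The proof adapts Nemirovsky's technique of
revealing a hidden chain one vector at a time \cite{Nemirovsky}; see also
\cite{KS}.

\begin{Thm}\label{thm:lower}
Let $N$ be even and let $T\ge1$ be an integer. For every deterministic block
method that makes fewer than $NT/2$ block updates, there is a program with
$F\equiv0$ and $m=12NT$ linear constraints such that:
\begin{enumerate}
\item Assumptions~\ref{as:basic} and~\ref{as:bounded} hold with $D_k=2$.
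\item For suitable valid answers to the block updates, the output $\x$ either
lies outside $\X$ or has $\max_kG_k(\x)>1/(5T)$.
\end{enumerate}
Hence, for $\epsilon\le1/10$, an $\epsilon$-approximate solution requires
$\Omega(N/\epsilon)$ block updates, and so $\Omega(1/\epsilon)$ iterations.
\end{Thm}
\begin{proof}
\emph{The instance.} First let $N=2$. Put $n=12T$, $\gamma=1/(3\sqrt T)$ and
$\mathcal{U}=[-1,1]^n$. We will choose pairwise orthogonal vectors
$\e_0,\ldots,\e_T\in[-\gamma,\gamma]^n$, starting with
$\e_0=(\gamma,\ldots,\gamma)$. Put $\e_{T+1}=\zero$ and $\q_j=\e_{j-1}+\e_j$ for
$1\le j\le T+1$. The directions $\q_j$ with even $j$ belong to block 1, and
those with odd $j$ belong to block 2:
\[
\X_1=\mathcal{U}\cap\big(\e_0+\operatorname{span}\{\q_j:j\text{ even}\}\big),
\qquad
\X_2=\mathcal{U}\cap\operatorname{span}\{\q_j:j\text{ odd}\}.
\]
The constraints are the $2n$ coordinates of $\pm(\x_1-\x_2)\le\zero$, with
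$g_k\equiv0$. Let $\x^0=(\e_0,\zero)$ and $R=2\sqrt{Nn}$.

\emph{Choosing a vector.} Suppose that $\e_0,\ldots,\e_{j-1}$ have been chosen,
where $j\le T$, and that $\e_j$ must be orthogonal to at most $3T$ given
vectors. The sum $\e_0+\cdots+\e_{j-1}$ has squared norm at most
$Tn\gamma^2=n/9$. So at most $n/4=3T$ of its coordinates exceed $2/3$ in
absolute value. Require $\e_j$ to vanish on these coordinates. In all, this
imposes at most $n/2$ homogeneous linear equations.

Let $\e_j$ be a vertex of the polytope that these equations cut from
$[-\gamma,\gamma]^n$. At least $n/2$ of its coordinates equal $\pm\gamma$, so
$\norm{\e_j}^2\ge n\gamma^2/2$. Since $\gamma\le1/3$, all partial sums stay in
$\mathcal{U}$. Thus $\xs_1=\xs_2=\e_0+\cdots+\e_T$ is feasible, and part 1
holds.

\emph{Answering an update.} Suppose that $\e_0,\ldots,\e_s$ have been chosen and
that the method submits $(i,\psi)$. If $\q_{s+1}$ belongs to block $i$, choose
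$\e_{s+1}$ and increase $s$ by one. Now each direction of block $i$ involves
either only chosen vectors or only vectors not yet chosen. Let $V$ be the span
of the directions of the first kind. Return a minimizer $\y$ of $\psi$ over
$\mathcal{U}\cap(\x_i^0+V)$.

Since $\psi$ is finite and these sets are polyhedral, the subdifferential sum
rule \cite[Theorem 23.8]{Rockafellar} gives a vector $\boldsymbol\xi\perp V$
with $\psi(\y')\ge\psi(\y)+\boldsymbol\xi\tran(\y'-\y)$ for all
$\y'\in\mathcal{U}$. Require all later $\e_j$ to be orthogonal to
$\boldsymbol\xi$. Then $\boldsymbol\xi$ is orthogonal to every direction of
block $i$, so $\y$ minimizes $\psi$ over the final set $\X_i$.

\emph{The output.} After at most $T-1$ updates, $\e_T$ has not been chosen.
Choose all remaining vectors orthogonal also to the output blocks $\x_1$ and
$\x_2$. No choice involves more than $T+(T-1)+2\le3T$ orthogonality conditions.

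If $\x\in\X$, write $\x_1=\sum_j\alpha_j\e_j$ and $\x_2=\sum_j\alpha_j'\e_j$.
Then $\alpha_0=1$ and $\alpha_T=\alpha_T'=0$. For $1\le j\le T$, we have
$\alpha_{j-1}=\alpha_j$ if $j$ is even and $\alpha'_{j-1}=\alpha'_j$ if $j$ is
odd. Hence $\sum_{j=0}^{T-1}(-1)^j(\alpha_j-\alpha_j')=1$, and so
$\sum_j(\alpha_j-\alpha_j')^2\ge1/T$. It follows that
\[
\norm{\x_1-\x_2}_\infty^2\ge\frac1n\norm{\x_1-\x_2}^2\ge\frac{\gamma^2}{2T}
=\frac1{18T^2}>\frac1{(5T)^2}.
\]

For general even $N$, use $N/2$ independent pairs of blocks with disjoint sets
of constraints. When a pair receives its $T$-th update, finish its construction
and answer truthfully from then on. Some pair receives fewer than $T$ updates,
and the argument above applies to it. Finally, take
$T=\lfloor1/(10\epsilon)\rfloor$.
\end{proof}

The number of gradient evaluations in Theorem~\ref{thm:bounded} is also optimal
up to logarithmic factors, since order $\sqrt{L/\epsilon}$ are needed in high
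dimension even without constraints \cite{Nesterov}.

\section{Application: Resource Sharing and Concurrent Flow}
\label{sec:application}

Let the sets $\X_i$ be nonempty, compact and convex, and let
$h_{ki}:\X_i\to[0,\infty)$ be convex and lower semicontinuous. The min-max
resource sharing problem \cite{GK,MRV} is to minimize the \emph{load}
$\max_k\sum_ih_{ki}(\x_i)$ over $\X$. Let $\eta^\ast$ be the least load.

\begin{Cor}\label{cor:sharing}
A point of load at most $(1+\epsilon)\eta^\ast$ is found by solving
\[
O\Big(\frac N\epsilon\log(2N)\log^2(2m)\log\frac{2\log_2(2N)}{\epsilon}\Big)
\]
convex problems, each over a single block. This number does not depend on the
dimensions of the blocks, or on the ranges or slopes of the $h_{ki}$.
\end{Cor}
\begin{proof}
Compute $\eta_0=\max_i\min_{\x_i\in\X_i}\max_kh_{ki}(\x_i)$. Then
$\eta_0\le\eta^\ast$, and the $N$ minimizers form a point of load at most
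$N\eta_0$. We may assume $\eta_0>0$.

To test $\eta\ge\eta_0$, take $F\equiv0$, $g_k\equiv-\eta$,
$\tilde g_{ki}=h_{ki}$, $D_k=\eta$, $L=1$, and any $R$ larger than the diameter
of $\X$. Run an incremental stage with $\sigma=0$ until it overflows or reaches
weight $3A/\epsilon$. Its subproblems are feasible because $\eta\ge\eta_0$. If
$\eta\ge\eta^\ast$, then an optimal point is feasible and satisfies
\eqref{eq:scale}. So by Lemma~\ref{lm:dpp}, an overflow proves $\eta<\eta^\ast$.
If there is no overflow, Lemma~\ref{lm:output} gives a point of load at most
$(1+\epsilon/3)\eta$.

Bisect $[\eta_0,N\eta_0]$ on a logarithmic scale until the ratio of its ends is
at most $1+\epsilon/3$. The point for the upper end has load at most
$(1+\epsilon/3)^2\eta^\ast\le(1+\epsilon)\eta^\ast$.
\end{proof}

For concurrent flow in a directed graph with $m$ edges, let $\X_i$ consist of
the flows that route commodity $i$ and put at most its total demand on each
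edge. Let $h_{ki}$ be the flow on edge $k$ divided by the capacity of that edge.
Computing $\eta_0$ takes $N$ single-commodity congestion problems. The radius
row is absent, so by Lemma~\ref{lm:block}, each problem \eqref{eq:block} is a
capacitated single-commodity flow problem with convex piecewise quadratic edge
costs. Thus $\Ot(N/\epsilon)$ single-commodity optimizations give a
$(1+\epsilon)$-approximation. This answers the question of \cite{CGS} for
concurrent flow, with the single-commodity problems solved exactly.

\section{Conclusion}

Up to logarithmic factors, the convergence time $O(1/\epsilon)$ of \cite{YN} can
be attained without Lipschitz constraints, Lagrange multipliers or a bounded
domain, and with only $\Ot(1/\sqrt\epsilon)$ gradient evaluations. The
iterations are fully parallel when the program is bounded or the blocks have
fixed dimension. In every case $\Ot(N/\epsilon)$ block updates suffice, and no
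deterministic block method can improve on this by more than logarithmic factors.
This paper leaves open whether the factor $d$ in the parallel mode of
Theorem~\ref{thm:unbounded} is necessary.

\end{document}
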